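# Sharp Limits for Determinantal Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing a coreset from a determinantal point process (DPP), rather than independently, can lower the variance of the estimated cost. Tremblay, Barthelmé and Amblard asked which kernel lowers it most, a question about tight frames with prescribed norms. We study its worst case over data sets for 1-means in $\mathbb R^d$, where $m$ independent sensitivity samples have mean squared coreset error exactly $1/m$. For every $m$ and $d$, no frame can guarantee less than $m^{-1-2/d}$. The constant $1$ is optimal as $d\to\infty$, uniformly in $m$. Up to a factor tending to $1$, the bound holds for all Hermitian DPPs and $m$-DPPs. In the plane, we construct a complex Vandermonde kernel with mean squared error at most $2/(m(m+1))$ on every data set, and prove that no frame can guarantee less than $2/(m(m+18))$. The optimal sample size for root mean squared error $\epsilon$ is therefore $\sqrt2/\epsilon$, to within nine points.

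## 1. Introduction

A coreset replaces a data set by a small weighted sample on which a cost function is nearly unchanged, for all parameters at once. Repulsive sampling is known to produce better coresets than independent sampling. This paper asks how much better it can be when the kernel may be tailored to the data at any computational price.

Earlier work falls into four groups.

1. **Independent sampling.** Drawing points in proportion to their sensitivity (Langberg and Schulman, 2010) gives an error of order $m^{-1/2}$.
2. **General DPPs.** Tremblay et al. (2019) showed that a projective DPP never has a larger variance than iid sampling with matching marginals. In their Section 3.2.3 they leave open the search for the best such DPP with marginals proportional to the sensitivities. Loonis and Mary (2019) study a similar optimization in survey sampling, with complex kernels.
3. **Kernels with faster rates.** For data drawn iid from a regular distribution, Bardenet et al. (2024) approach the error $m^{-1/2-1/(2d)}$, a rate that Chakraborty et al. (2026) extend to $(k,z)$-clustering. The wavelet kernels of Tran et al. (2026) approach $m^{-1/2-1/d}$, the rate of stratified quadrature (Haber, 1966).
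4. **Symmetric processes.** The spherical ensemble (Krishnapur, 2009) has very small fluctuations (Alishahi and Zamani, 2015; Berman, 2019). Beltrán et al. (2016) compare rotation-invariant kernels on spheres.

We know of no published lower bound that covers all kernels. The minimax bounds of numerical integration (Bakhvalov, 1959) do not supply one, because they concern an unknown integrand. Here the costs are known, and Carathéodory's theorem even gives an exact coreset of $d+2$ points if the weights are free. Any obstruction must come from the sampling scheme itself.

### 1.1 Contributions

Let $\mathcal R_{m,d}$ be the mean squared coreset error of the best frame on the worst data set (Definition 3). The iid benchmark is $1/m$.

**In every dimension.**

- Theorem 6 and Proposition 7. We have $\mathcal R_{m,d}\ge m^{-1-2/d}$. For $d\ge3$, stratified sampling comes within a factor $1+O(\log d/d)$ of this bound, for all $m$.
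- Theorem 8. Other marginals, non-projective kernels and $m$-DPPs gain at most another factor $1+O(\log d/d)$. This lower bound carries over to $k$-means and linear regression.

**In the plane.**

- Theorem 9 and Corollary 10. A weighted Vandermonde matrix in one complex variable gives $\mathcal R_{m,2}\le 2/(m(m+1))$, with Gaussian tails and no assumption on the data. Stratification with the same marginals cannot match this guarantee for any $m\ge2$.
- Theorem 11. Conversely, $\mathcal R_{m,2}\ge2/(m(m+18))$.

The lower bounds all view a kernel as a vector quantizer whose coordinates are non-commuting matrices.

### 1.2 Organization of the paper

Section 2 sets up the frame problem and moves it to the sphere. Section 3 contains the main theorems. Section 4 draws consequences for other costs, and Section 5 lists what remains open. The three longer proofs are in the appendices.

## 2. Background

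### 2.1 Problem considered

Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^d$, with the points not all equal. A random sample $\mathcal S$ has inclusion probabilities $\pi_i=\mathbb P(i\in\mathcal S)>0$. The 1-means cost, its importance sampling estimator and the coreset error are
$$
L(\theta)=\sum_{i=1}^n\|x_i-\theta\|^2,\qquad 
\hat L(\theta)=\sum_{i\in\mathcal S}\frac{\|x_i-\theta\|^2}{\pi_i},\qquad 
\mathrm{err}=\sup_{\theta\in\mathbb R^d}\left|\frac{\hat L(\theta)}{L(\theta)}-1\right|.
$$
Thus $\mathcal S$ is an $\epsilon$-coreset exactly when $\mathrm{err}\le\epsilon$. Translations and dilations preserve the error, so we normalize the data to have $\sum_i x_i=0$ and $\sum_i\|x_i\|^2=n$.

### 2.2 Sensitivity and the sphere

Tremblay et al. (2019) computed the sensitivities of this problem. Normalized to sum to one, they are
$$p_i=\frac{1+\|x_i\|^2}{2n}.$$
Let $u(x)=(2x,\|x\|^2-1)/(1+\|x\|^2)\in S^d$ be the inverse stereographic projection, and put $u_i=u(x_i)$. It satisfies
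$$
\|u(x)-u(x')\|^2=\frac{4\|x-x'\|^2}{(1+\|x\|^2)(1+\|x'\|^2)}. \tag{1}
$$

**Lemma 1.** *We have $\sum_ip_iu_i=0$ and*
$$
\mathrm{err}=\Big|\sum_{i\in\mathcal S}\frac{p_i}{\pi_i}-1\Big|+\Big\|\sum_{i\in\mathcal S}\frac{p_i}{\pi_i}u_i\Big\|.
$$

*Proof.* The first claim restates the normalization. Since $L(\theta)=n(1+\|\theta\|^2)$, Eq. (1) gives $\|x_i-\theta\|^2/L(\theta)=p_i(1-u_i\cdot u(\theta))$. The points $u(\theta)$ are dense in $S^d$, and the formula follows. ∎

In particular, $m$ iid draws from $p$, with weights $1/(mp_i)$, give $\mathbb E\,\mathrm{err}^2=1/m$ on every data set.

Let $\nu$ be the uniform probability measure on $S^d$. The hard data sets are those with a small value of
$$
\Delta(\mathcal X)=\sup_{g\ \text{1-Lipschitz}}\Big|\sum_ip_i\,g(u_i)-\int g\,d\nu\Big|.
$$

**Lemma 2.** *Draw $n$ iid points from the density proportional to $(1+\|x\|^2)^{-d-1}$ and normalize them. Then $\Delta(\mathcal X)\to0$ almost surely.*

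*Proof.* The pullback of $\nu$ by $u$ has density proportional to $(1+\|x\|^2)^{-d}$. It is therefore proportional to the data law weighted by $(1+\|x\|^2)/2$. Since $\nu$ is centered, the data law has mean $0$ and second moment $1$, and the constant of proportionality is $1$.

The law of large numbers gives weak convergence of $\sum_ip_i\delta_{u_i}$ to $\nu$ before normalization. The normalizing map tends to the identity. Uniformly in $i$, it multiplies $p_i$ by $1+o(1)$ and moves $u_i$ by $o(1)$. On a compact space, weak convergence implies $\Delta\to0$. ∎

### 2.3 Determinantal point processes

Kernels may be real symmetric or complex Hermitian. A DPP with marginal kernel $0\preceq K\preceq I$ satisfies $\mathbb P(\mathcal A\subseteq\mathcal S)=\det K_{\mathcal A}$. An $m$-DPP with $L$-ensemble $\mathsf L\succeq0$ gives each set of size $m$ a probability proportional to $\det\mathsf L_{\mathcal S}$ (Kulesza and Taskar, 2012).

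A DPP is *projective* if $K$ is an orthogonal projection. Its size is then the rank of $K$. For a random vector we write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. Given $F_i\in\mathbb R^D$, let $F^{(k)}$ be the diagonal matrix of their $k$-th coordinates. A projective DPP satisfies the standard identity
$$
\operatorname{Var}\sum_{i\in\mathcal S}F_i=\frac12\sum_{i,j}|K_{ij}|^2\|F_i-F_j\|^2=\sum_{k}\|KF^{(k)}(I-K)\|_{\mathrm F}^2. \tag{2}
$$

### 2.4 The tight frame problem

**Definition 3.** A *frame design* of size $m$ is a projective DPP with $K_{ii}=mp_i$. Equivalently, $K$ is the Gram matrix of a tight frame of $\mathbb C^m$ with these squared norms. We set
$$
\mathcal R_{m,d}=\sup_{\mathcal X\subset\mathbb R^d}\ \inf_{\text{frame designs}}\mathbb E\,\mathrm{err}^2 .
$$

We allow a data point to be split into copies that share its cost and its mass $p_i$. This lets a point be drawn more than once, which is necessary when $mp_i>1$. Splitting changes neither Lemma 1 nor $\Delta(\mathcal X)$, so our lower bounds hold with or without it.

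For a frame design, Lemma 1 reads
$$
\mathbb E\,\mathrm{err}^2=\frac1{m^2}\operatorname{Var}\sum_{i\in\mathcal S}u_i. \tag{3}
$$

The simplest example is a *stratified design*. Divide the data into $m$ strata of mass $1/m$, and draw one point from each, independently and in proportion to $p$. The kernel is block diagonal, with entries $m\sqrt{p_ip_j}$ in each block. If $\bar u_k$ is the mean of stratum $k$, then
$$
\mathbb E\,\mathrm{err}^2=\frac1{m^2}\sum_{k=1}^m\big(1-\|\bar u_k\|^2\big). \tag{4}
$$

## 3. Coreset theorems

### 3.1 The best frame in dimension $d$

For Hermitian $r\times r$ matrices $T=(T_1,\dots,T_D)$ and $y\in\mathbb R^D$, define
$$
H(y)=\sum_{k=1}^D(T_k-y_kI)^2,\qquad \lambda(y)=\lambda_{\min}(H(y)).
$$
If the $T_k$ commute, $\lambda(y)$ is the squared distance from $y$ to the nearest of $r$ points. In general, $\lambda$ defines the quadratic pseudospectrum of $T$ (Cerjan et al., 2023). The triangle inequality shows that $\sqrt\lambda$ is 1-Lipschitz.

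**Lemma 4.** *For every frame design of size $m$, there are Hermitian $m\times m$ matrices $T_1,\dots,T_{d+1}$ such that*
$$m\,\mathbb E\,\mathrm{err}^2\ge\int\lambda\,d\nu-2\Delta(\mathcal X).$$

*Proof.* First take any projection $K$ and any vectors $F_i$. Let $T_k$ be the restriction of $KF^{(k)}K$ to the range of $K$. If $\delta_i$ is the $i$-th basis vector, then
$$(T_k-F_{ik}I)K\delta_i=-KF^{(k)}(I-K)\delta_i.$$
Since $\|K\delta_i\|^2=\pi_i$, Eq. (2) gives
$$
\operatorname{Var}\sum_{i\in\mathcal S}F_i=\sum_i(K\delta_i)^*H(F_i)K\delta_i\ \ge\ \sum_i\pi_i\lambda(F_i). \tag{5}
$$
Now take $F_i=u_i$, so that $\|v\cdot T\|\le\|v\|$ for every $v$. On the sphere, $H(y)=I+\sum_kT_k^2-2y\cdot T$, and hence $\lambda$ is 2-Lipschitz there. Combine (3), (5) and the definition of $\Delta$. ∎

It remains to show that non-commuting matrices cannot quantize the sphere much better than $m$ points do.

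**Lemma 5.** *Let $V$ be Hermitian and $t>0$. Then*
$$
\int_{\mathbb R^D}\operatorname{tr}e^{V-tH(y)}\,dy\le(\pi/t)^{D/2}\operatorname{tr}e^V. \tag{6}
$$
*If $D=d+1$, then also*
$$
\int_{S^d}\operatorname{tr}e^{V-tH(y)}\,d\nu(y)\le\Big(\frac d{2et}\Big)^{d/2}\operatorname{tr}e^V. \tag{7}
$$

Appendix A gives the proof. Inequality (6) is a matrix form of the diamagnetic inequality. It comes from iterating the Golden–Thompson inequality, as in Ahlswede and Winter (2002).

**Theorem 6 (Lower bound for frames).** *For all $m,d\ge1$, every frame design satisfies*
$$m\,\mathbb E\,\mathrm{err}^2\ge m^{-2/d}-2\Delta(\mathcal X).$$
*Consequently $\mathcal R_{m,d}\ge m^{-1-2/d}$.*

*Proof.* Apply (7) with $V=0$ and $t=\frac d2m^{2/d}$ to the matrices of Lemma 4. By Jensen's inequality,
$$
\exp\Big(-t\int\lambda\,d\nu\Big)\le\int\operatorname{tr}e^{-tH}d\nu\le m\Big(\frac d{2et}\Big)^{d/2}=e^{-d/2}.
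$$
Thus $\int\lambda\,d\nu\ge m^{-2/d}$. The last claim follows from Lemma 2. ∎

**Proposition 7.** *For $d\ge3$, every data set has a stratified design with*
$$
\mathbb E\,\mathrm{err}^2\le C_d\,m^{-1-2/d},\qquad C_d=\frac d{d-2}\big(2\pi(d+1)\big)^{1/d}.
$$

*Proof.* Remove the strata one at a time. Suppose that mass $k/m$ remains, with $k\ge2$. Averaging over closed caps of $\nu$-measure $1/k$, we find one that contains remaining mass at least $1/m$. Take the next stratum inside it, splitting a point if needed.

If the cap has angular radius $\alpha\le\pi/2$, then $1-\|\bar u_k\|^2\le\sin^2\alpha$. Let $b_d$ be the volume of the unit ball of $\mathbb R^d$. Projecting the cap onto its base gives
$$
\frac1k\ge\frac{b_d\sin^d\alpha}{(d+1)b_{d+1}}\ge\frac{\sin^d\alpha}{\sqrt{2\pi(d+1)}},
$$
where the second step uses the log-convexity of the Gamma function. So $1-\|\bar u_k\|^2\le(2\pi(d+1))^{1/d}k^{-2/d}$. This bound is trivially true for $k=1$ as well. Insert it in (4) and use $\sum_{k\le m}k^{-2/d}\le\frac d{d-2}m^{1-2/d}$. ∎

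Together, these results give
$$
\mathcal R_{m,d}=\big(1+O(\log d/d)\big)\,m^{-1-2/d}\qquad\text{uniformly in }m.
$$
For $m=d=100$, for example, no frame improves the worst-case mean squared error of iid sampling by more than 9%. This is consistent with the experiments of Tremblay et al. (2019), in which the advantage of DPPs fades as the dimension grows.

### 3.2 Arbitrary DPPs and $m$-DPPs

Frame designs fix the marginals and require a projection. In high dimension, lifting both restrictions does not change the constant.

**Theorem 8 (Lower bound for all kernels).** *Let $\mathcal S$ be a DPP of mean size $m\ge1$, or an $m$-DPP, with any positive inclusion probabilities. Put $q=d+2$. Then*
$$
m\,\mathbb E\,\mathrm{err}^2\ge c_d\,m^{-2/d}-2\Delta(\mathcal X),\qquad c_d=(1-2/q)^5(12q^4)^{-2/d}.
$$

Note that $c_d=1-O(\log d/d)$. The proof, in Appendix B, has two additional steps. It compresses a kernel of arbitrary rank to dimension $O(md)$. It then uses the matrix $V$ of Lemma 5 to handle all scales of the weights at once.

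### 3.3 A complex Vandermonde kernel in the plane

Identify $x_i\in\mathbb R^2$ with $z_i\in\mathbb C$. For distinct points and positive weights $\omega_i$, let $K_\omega$ be the projection onto the column space of
$$
\big[\omega_i\,z_i^{\,j-1}\big]_{i\le n,\ j\le m}.
$$
By the Vandermonde formula, the corresponding DPP has law
$$
\mathbb P(\mathcal S)\propto\prod_{i\in\mathcal S}\omega_i^2\prod_{\substack{i<j\\ i,j\in\mathcal S}}|z_i-z_j|^2,\qquad|\mathcal S|=m. \tag{8}
$$

The polynomial DPP of Tremblay et al. (2019) uses all monomials in two real variables. Raising its degree by one adds order $\sqrt m$ dimensions, whereas here it adds only one. We exploit this as one exploits the three-term recurrence for orthogonal polynomial ensembles on the line (see Breuer and Duits, 2014). The choice of weights is the scaling of Barthe (1998).

**Theorem 9.** *Let $z_1,\dots,z_n\in\mathbb C$ be arbitrary, let $u_i=u(z_i)$, and let $\pi_i\in(0,1]$ sum to an integer $m$. There is a projective DPP with marginals $\pi_i$ such that*
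$$
\operatorname{Var}\sum_{i\in\mathcal S}u_i\le\frac{2m}{m+1}. \tag{9}
$$
*Moreover, if real numbers $g_i$ satisfy $|g_i-g_j|\le\|u_i-u_j\|$, then $G=\sum_{i\in\mathcal S}g_i$ satisfies*
$$
\log\mathbb E\,e^{t(G-\mathbb EG)}\le\frac m{m+1}\,t^2\qquad(t\in\mathbb R). \tag{10}
$$

*Proof.* Assume first that the $z_i$ are distinct. We prove both bounds for every $K=K_\omega$. Consider the Hermitian matrix
$$
M_{ij}=K_{ij}\,\frac{1+z_i\bar z_j}{\sqrt{(1+|z_i|^2)(1+|z_j|^2)}} .
$$
Its trace is $m$. As a function of $i$, each column is $\omega_i(1+|z_i|^2)^{-1/2}$ times a polynomial of degree at most $m$ in $z_i$. Hence $M$ has rank at most $m+1$, and $\|M\|_{\mathrm F}^2\ge m^2/(m+1)$.

On the other hand, $|1+z\bar w|^2+|z-w|^2=(1+|z|^2)(1+|w|^2)$. With (1) and (2), this gives
$$
\|M\|_{\mathrm F}^2=\sum_{i,j}|K_{ij}|^2\Big(1-\frac{\|u_i-u_j\|^2}4\Big)=m-\frac12\operatorname{Var}\sum_{i\in\mathcal S}u_i .
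$$
This proves (9). By (2), it also gives $\operatorname{Var}G\le2m/(m+1)$.

Tilting (8) by $e^{tG}$ only replaces $\omega_i$ by $\omega_ie^{tg_i/2}$. The second derivative of $\log\mathbb Ee^{tG}$ is the variance of $G$ under the tilted law, so it never exceeds $2m/(m+1)$. Integrating twice proves (10).

We now choose the weights. The laws (8) form an exponential family supported on all sets of size $m$. The means of such a family fill the relative interior of the convex hull of its support (Wainwright and Jordan, 2008, Theorem 3.3). So every $\pi\in(0,1)^n$ with sum $m$ is attained.

In the general case, take $K=I$ if $n=m$. Otherwise, approximate $(z,\pi)$ by distinct points and interior marginals. A subsequence of the kernels converges to a projection of rank $m$, and both bounds pass to the limit. ∎

**Corollary 10 (Planar coresets).** *Every planar data set has a frame design with*
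$$\mathbb E\,\mathrm{err}^2\le\frac2{m(m+1)}.$$
*Its sample is an $\epsilon$-coreset with probability at least $1-\delta$ as soon as $m\ge\sqrt{8\log(3/\delta)}/\epsilon$. No splitting is needed if all $mp_i\le1$.*

*Proof.* The first claim follows from (3) and (9). Put $Y=\frac1m\sum_{i\in\mathcal S}u_i$ and $v=2/(m(m+1))$, so that $\mathrm{err}=\|Y\|$. By (10), $\mathbb Ee^{\xi\cdot Y}\le e^{v\|\xi\|^2/2}$. Averaging over $\xi\sim\mathcal N(0,I_3/(2v))$ gives $\mathbb Ee^{\|Y\|^2/(4v)}\le2^{3/2}<3$. Apply Markov's inequality. ∎

The value $2m/(m+1)$ is that of the spherical ensemble. Theorem 9 thus says that no data set is worse for this kernel than the uniform sphere. On the uniform sphere, no other frame is appreciably better.

**Theorem 11 (Lower bound in the plane).** *Any three Hermitian $m\times m$ matrices satisfy*
$$
\int_{S^2}\lambda\,d\nu\ge\frac2{m+18}. \tag{11}
$$
*Consequently,*
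$$
\frac2{m(m+18)}\le\mathcal R_{m,2}\le\frac2{m(m+1)}.
$$

Appendix C proves (11). The second display then follows from Lemmas 2 and 4 and Corollary 10. We note two consequences.

1. The smallest $m$ with $\mathcal R_{m,2}\le\epsilon^2$ lies between $\sqrt2/\epsilon-9$ and $\lceil\sqrt2/\epsilon\rceil$. For $\epsilon=0.01$, it lies between 133 and 142, against 10,000 for iid sensitivity sampling.

2. Stratified designs are strictly suboptimal in the plane. For a unit vector $e$, the variable $e\cdot y$ is uniform on $[-1,1]$ under $\nu$. With $c=1-2/m$, every stratum therefore satisfies
$$e\cdot\bar u_k\le c+m\sum_ip_i(e\cdot u_i-c)_+\le1-\frac1m+m\Delta(\mathcal X).$$
By (4) and Lemma 2, the worst-case mean squared error of stratification is at least $(2m-1)/m^3$. This exceeds $2/(m(m+1))$ for every $m\ge2$.

## 4. Application to other problems

### 4.1 Application to $k$-means and linear regression

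**Corollary 12.** *Consider $k$-means in $\mathbb R^d$ for any $k$, or least squares regression with $d$ regressors, with unconstrained parameters. For every $m\ge1$ and $c<c_d$, there is a data set on which every DPP of mean size $m$ and every $m$-DPP has mean squared coreset error at least $c\,m^{-1-2/d}$.*

*Proof.* Take the data of Lemma 2 with $n$ large. By Theorem 8, it suffices to show that each coreset error dominates the 1-means error. For $k$-means, let all the centers coincide.

For regression, predict the last coordinate of $x_i$ from the other coordinates and a constant. The data lie in no hyperplane. By homogeneity and continuity, a relative error bound for the regression costs therefore extends to all squares of nonzero affine functions of $x$. The function $\|x-\theta\|^2$ is a sum of $d$ such squares. ∎

### 4.2 Application to general costs

For any cost, finitely many values of $\hat L$ form a vector $\sum_{i\in\mathcal S}F_i$. Such a vector obeys the entropy bound that Shannon (1959) proved for codebooks of $m$ points.

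**Proposition 13.** *Consider a projective DPP of size $m$ and vectors $F_i\in\mathbb R^D$. Let $\varphi$ be a probability density with finite variance and finite differential entropy $h$. Let $W_2$ be its quadratic Wasserstein distance to $\frac1m\sum_i\pi_i\delta_{F_i}$. Then*
$$
\Big(\frac1m\operatorname{Var}\sum_{i\in\mathcal S}F_i\Big)^{1/2}\ge\sqrt{\frac D{2\pi e}}\,\Big(\frac{e^h}m\Big)^{1/D}-W_2 .
$$

*Proof.* Take the matrices in (5). Jensen's inequality and (6) give
$$h-t\int\lambda\varphi\le\log\int e^{-t\lambda}\le\log m+\frac D2\log\frac\pi t.$$
The choice $t=\pi e\,(me^{-h})^{2/D}$ yields $\int\lambda\varphi\ge D/(2t)$. Conclude by (5), since $\sqrt\lambda$ is 1-Lipschitz. ∎

The planar construction also applies beyond 1-means. Suppose that the data lie in the unit disc, where $|z_i-z_j|\le\|u_i-u_j\|$, and that the loss is $\gamma$-Lipschitz in the data point. With $\pi_i=m/n$, Eq. (10) gives, for each parameter,
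$$
\mathbb P\big(|\hat L-L|\ge n\epsilon\big)\le2\exp\Big(-\frac{m(m+1)\epsilon^2}{4\gamma^2}\Big).
$$

## 5. Conclusion

For 1-means, the worst-case value of the tight frame problem is now known with its sharp constant in two regimes. In high dimension, the best DPP gains a factor $m^{2/d}$ over iid sampling, and stratification already achieves this gain. In the plane, a complex Vandermonde kernel beats stratification and is within nine samples of the best frame.

Several questions remain. We conjecture that $\mathcal R_{m,2}=2/(m(m+1))$ exactly, but have not proved it. We have not determined the sharp constant for fixed $d\ge3$, or for real kernels in the plane. Finally, our lower bounds concern the mean squared error, Hermitian kernels and the weights $1/\pi_i$. They do not apply to weights that depend on the sample, such as Voronoi weights.

## Appendix A. Proof of Lemma 5

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian $X,Y$. Also $\int_{\mathbb R}e^{-t(T_k-sI)^2}ds=\sqrt{\pi/t}\,I$. Hence
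$$\int_{\mathbb R}\operatorname{tr}e^{X-t(T_k-sI)^2}ds\le\sqrt{\pi/t}\operatorname{tr}e^X.$$
Integrating one coordinate at a time proves (6).

For (7), define
$$
Z(\rho)=\int_{S^d}\operatorname{tr}\exp\Big(V-t\sum_kT_k^2+\sqrt{2t}\,\rho\,y\cdot T\Big)d\nu(y).
$$
The function $X\mapsto\log\operatorname{tr}e^X$ is convex, and averages of log-convex functions are log-convex. So $Z$ is log-convex. It is also even, hence nondecreasing on $[0,\infty)$.

Let $R$ be the norm of a standard Gaussian vector in $\mathbb R^{d+1}$. Its density is proportional to $w(\rho)=\rho^de^{-\rho^2/2}$, and $\max w=(d/e)^{d/2}$. Inequality (6) says that $\mathbb EZ(R)\le\operatorname{tr}e^V$. With $b=\sqrt{2t}$, the left side of (7) equals $b^{-d}w(b)Z(b)$. It therefore suffices to show that
$$w(b)Z(b)\le(\max w)\,\mathbb EZ(R).$$

Put $a=\mathbb ER$. If $b\le a$, then $Z(b)\le Z(a)\le\mathbb EZ(R)$, and we are done. If $s=b-a>0$, the function
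$$\rho\mapsto\frac{w(\rho+s)}{w(\rho)}=(1+s/\rho)^de^{-s\rho-s^2/2}$$
is log-convex on $(0,\infty)$. A change of variables and Jensen's inequality then give
$$
\mathbb EZ(R)\ge\mathbb E\Big[Z(R+s)\frac{w(R+s)}{w(R)}\Big]\ge Z(b)\frac{w(b)}{w(a)}.\qquad∎
$$

## Appendix B. Proof of Theorem 8

**Step 1 (Reducing the dimension).** We claim that there are $r\le2mq$ and unit vectors $\psi_i\in\mathbb C^r$ with the following property. For all real numbers $F_1,\dots,F_n$, some Hermitian $T$ satisfies
$$
(1-2/q)\sum_i\pi_i\|(T-F_iI)\psi_i\|^2\le\operatorname{Var}\sum_{i\in\mathcal S}F_i. \tag{12}
$$

Both kinds of process are mixtures of projective DPPs (Hough et al., 2006; Kulesza and Taskar, 2012). There are an orthonormal eigenbasis $(\phi_a)$ and a random index set $J$ such that, given $J$, the kernel of $\mathcal S$ is $\sum_{a\in J}\phi_a\phi_a^*$. For a DPP, the indices enter $J$ independently. For an $m$-DPP, they enter independently conditioned on $|J|=m$.

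Put $\kappa_a=\mathbb P(a\in J)$. In both cases $\mathbb P(a,b\in J)\le\kappa_a\kappa_b$ for $a\ne b$. For an $m$-DPP, this follows from the log-concavity of the elementary symmetric polynomials. The matrix $K=\sum_a\kappa_a\phi_a\phi_a^*$ has diagonal $\pi$ and trace $m$.

Call $a$ *heavy* if $\kappa_a>1/q$. Partition the other indices greedily into groups of $\kappa$-mass at most $2/q$, so that all groups except perhaps one have mass at least $1/q$. Let $r$ be the number of heavy indices plus the number of groups. Then $r\le mq+1\le2mq$.

Write $F=\operatorname{diag}(F_i)$ and $F_{ab}=\phi_a^*F\phi_b$. Conditioning on $J$ and using (2),
$$
\operatorname{Var}\sum_{i\in\mathcal S}F_i\ge\sum_{a\ne b}\Big(\frac{\kappa_a+\kappa_b}2-\kappa_a\kappa_b\Big)|F_{ab}|^2+\operatorname{Var}\sum_{a\in J}F_{aa}. \tag{13}
$$

To bound the last term, condition on the heavy part of $J$ and on the count in each group. The groups are then independent. When a group $\mathcal G$ has count one, its selected index $a$ has a law that does not depend on the rest of the conditioning. Let $c_{\mathcal G}$ be the mean of $F_{aa}$ under this law, or $0$ if the group has zero mass. A union bound gives $\mathbb P(J\cap\mathcal G=\{a\})\ge(1-2/q)\kappa_a$. Therefore
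$$
\operatorname{Var}\sum_{a\in J}F_{aa}\ge(1-2/q)\sum_{\mathcal G}\sum_{a\in\mathcal G}\kappa_a(F_{aa}-c_{\mathcal G})^2. \tag{14}
$$

Define $T$ in the basis $(\phi_a)$ by
$$
T_{ab}=\frac{2\sqrt{\kappa_a\kappa_b}}{\kappa_a+\kappa_b}F_{ab}\quad(a,b\text{ heavy}),\qquad T_{aa}=c_{\mathcal G}\quad(a\in\mathcal G),
$$
with all other entries zero. For $v_i=K^{1/2}\delta_i$, we have
$$\sum_i\|(T-F_iI)v_i\|^2=\sum_{a,b}\big|T_{ab}\sqrt{\kappa_b}-\sqrt{\kappa_a}F_{ab}\big|^2.$$
After symmetrizing in $a$ and $b$, there are three kinds of terms.

- If both indices are heavy, the coefficient of $|F_{ab}|^2$ is $\frac{\kappa_a+\kappa_b}2-\frac{2\kappa_a\kappa_b}{\kappa_a+\kappa_b}$. It vanishes for $a=b$, and is otherwise at most the coefficient in (13).
- For any other pair $a\ne b$, the coefficient is $\frac{\kappa_a+\kappa_b}2$. Since $\kappa_a\kappa_b\le(\kappa_a+\kappa_b)/q$, the coefficient in (13) is at least $1-2/q$ times as large.
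- The remaining diagonal terms form the double sum in (14).

Finally, $T$ is scalar on the span of each group. We may therefore replace that span by a single coordinate, and the corresponding component of $v_i$ by its norm. Since $\|v_i\|^2=\pi_i$, normalizing these vectors proves (12).

**Step 2 (Removing the weights).** Put $s_i=\pi_i/(mp_i)$, so that $\sum_ip_is_i=1$. Apply (12) to each coordinate of $Y_i=(1,u_i)/s_i$, obtaining matrices $T_0,T_1,\dots,T_{d+1}$. For $y\in S^d$, define
$$
H_s(y)=(sT_0-I)^2+\sum_{k=1}^{d+1}(sT_k-y_kI)^2,\qquad \ell(y)=\inf_{s>0}\lambda_{\min}(H_s(y))^{1/2}.
$$
The function $\ell$ is 1-Lipschitz. Lemma 1 gives $m^2\,\mathbb E\,\mathrm{err}^2\ge\operatorname{Var}\sum_{i\in\mathcal S}Y_i$. By (12) and the Cauchy–Schwarz inequality,
$$
m\,\mathbb E\,\mathrm{err}^2\ge(1-2/q)\sum_i\frac{p_i\,\ell(u_i)^2}{s_i}\ge(1-2/q)\Big(\sum_ip_i\,\ell(u_i)\Big)^2. \tag{15}
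$$

**Step 3 (Union bound over scales).** Set $\rho=(6q^3r)^{-1/d}$. Then $\rho\le1-1/q$, because $(1-1/q)^d\ge1/4$. We show that
$$
\nu\{\ell<(1-2/q)\rho\}\le1/q. \tag{16}
$$

Consider the grid $\Gamma=\{(1+\rho/q)^j:j\in\mathbb Z\}$. Rounding $s$ down to the grid multiplies it by some $\vartheta\in[1-\rho/q,1]$. Writing $y_0=1$, we have
$$\vartheta sT_k-y_kI=\vartheta(sT_k-y_kI)-(1-\vartheta)y_kI.$$
So rounding increases $\lambda_{\min}(H_s(y))^{1/2}$ by at most $\sqrt2\rho/q$. Every $y$ in the event (16) thus has $\lambda_{\min}(H_s(y))\le\rho^2$ for some $s\in\Gamma$.

Let $\xi_1,\dots,\xi_r$ be the eigenvalues of $T_0$. Such an $s$ must be *active*, meaning that $|s\xi_a-1|\le\rho$ for some $a$. Take $t=d/(2\rho^2)$, and apply (7) to the matrices $sT_k$ with $V=-t(sT_0-I)^2$. By Markov's inequality, the measure in (16) is at most
$$
\rho^d\sum_{s\text{ active}}\ \sum_{a=1}^re^{-t(s\xi_a-1)^2}. \tag{17}
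$$

For fixed $a$, the values $s\xi_a\ge1/q$ with $s\in\Gamma$ are at least $\rho/q^2$ apart. At most $1+2q^2\le3q^2$ of them lie in $[1-\rho,1+\rho]$, so there are at most $3q^2r$ active scales. For each $a$, these values contribute at most
$$1+(q^2/\rho)\sqrt{\pi/t}\le3q^2$$
to the double sum.

Using $e^{-z}\le1/(ez)$, each term with $s\xi_a<1/q$ is at most
$$e^{-t(1-1/q)^2}\le\Big(\frac{\rho^2}{e(1-1/q)^2}\Big)^{d/2}\le\rho^d.$$
Such terms contribute at most $r\rho^d\le1$ per active scale. Altogether, (17) is at most $6q^2r\rho^d=1/q$, which proves (16).

**Step 4 (Conclusion).** By (16) and $r\le2mq$,
$$\int\ell\,d\nu\ge\ell_0:=(1-2/q)^2(12q^4m)^{-1/d}.$$
Since $\ell_0\le1$, the square in (15) is at least $(\ell_0-\Delta(\mathcal X))_+^2\ge\ell_0^2-2\Delta(\mathcal X)$. The theorem follows. ∎

## Appendix C. Proof of Theorem 11

We compare $\lambda$ pointwise with a quantity whose integral is controlled by the size of the matrices alone. The identity in Step 1 is a spherical counterpart of the Hermitization formula of Girko (1984).

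For a rotation with columns $(e_1,e_2,y)$, set
$$N=y\cdot T,\qquad A=(e_1+\mathrm ie_2)\cdot T.$$
Then
$$
H(\pm y)=(N\mp I)^2+\tfrac12(A^*A+AA^*). \tag{18}
$$
Integrals below are over $SO(3)$ with its Haar probability measure, under which $y$ has law $\nu$.

**Step 1 (An integral identity).** For $j=1,2$, let $\partial_j$ be the derivative along rotations of the frame in the $(y,e_j)$-plane. Thus $\partial_jy=e_j$, $\partial_je_j=-y$, and the third vector is fixed. With $\partial=\partial_1-\mathrm i\partial_2$, we find
$$\partial N=A^*,\qquad\partial A=-2N,\qquad\partial A^*=0.$$
For $l\ge1$, it follows that
$$
\partial\operatorname{tr}\big[NA(A^*A)^{l-1}\big]=\operatorname{tr}(A^*A)^l-2\sum_{j=0}^{l-1}\operatorname{tr}\big[N(AA^*)^jN(A^*A)^{l-1-j}\big].
$$
The left side integrates to zero, by invariance of Haar measure.

Fix $\tau>0$, and let $P=\tau I-A^*A$ and $R=\tau I-AA^*$. Choose orthonormal eigenbases $(\phi_a)$ of $P$ and $(\chi_b)$ of $R$, with eigenvalues $\alpha_a$ and $\beta_b$. For a matrix $X$, write $X_{ba}=\chi_b^*X\phi_a$. Let $f[s,s']$ denote the divided difference of $f$, equal to $f'(s)$ when $s=s'$. We have shown that
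$$
\int\sum_{a,b}f[\tau-\alpha_a,\tau-\beta_b]\,|N_{ba}|^2=\frac12\int\operatorname{tr}f(A^*A) \tag{19}
$$
for $f(s)=s^l$. The spectra stay in a compact interval. Approximating $f'$ uniformly by polynomials extends (19) to every $C^1$ function with $f(0)=0$.

Take $f(s)=\tau^2-(\tau-s)_+^2$. Checking the possible signs of $\alpha$ and $\beta$ gives
$$f[\tau-\alpha,\tau-\beta]=\frac{(\alpha_++\beta_+)^2}{|\alpha|+|\beta|},$$
with the convention $0/0=0$. Let $\mathcal J$ be the integrand on the left of (19). Since $f\le\tau^2$,
$$
\int\mathcal J\le\frac{m\tau^2}2. \tag{20}
$$

**Step 2 (Completing the square).** For any Hermitian $Q$, the $(a,b)$ term of $\mathcal J$ is at least
$$
2\big((\alpha_a)_++(\beta_b)_+\big)\operatorname{Re}\big(\overline{Q_{ba}}N_{ba}\big)-\big(|\alpha_a|+|\beta_b|\big)|Q_{ba}|^2 .
$$
Put $B=P_++R_+$ and $C=|P|+|R|=2B-(P+R)$. Then $0\preceq B\preceq2\tau I$ and $C\succeq0$. Summing over $a$ and $b$ gives
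$$
\mathcal J\ge2\operatorname{Re}\operatorname{tr}(BNQ)-\operatorname{tr}(CQ^2). \tag{21}
$$

**Step 3 (Testing at two antipodal points).** Let $\psi_\pm$ be unit eigenvectors of $H(\pm y)$ for the eigenvalues $\lambda(\pm y)$. Put
$$\eta_\pm=\|(N\mp I)\psi_\pm\|,\qquad c=|\psi_-^*\psi_+|.$$
The identity $2\psi_-^*\psi_+=((N+I)\psi_-)^*\psi_+-\psi_-^*(N-I)\psi_+$ shows that $2c\le\eta_++\eta_-$. Choose
$$Q=\frac{\psi_+\psi_+^*-\psi_-\psi_-^*}{1+c}.$$
The Gram matrix of $\psi_+,\psi_-$ has norm $1+c$, so $Q^2\preceq(\psi_+\psi_+^*+\psi_-\psi_-^*)/(1+c)$. Substituting in (21),
$$
\mathcal J\ge\frac1{1+c}\sum_\pm\Big(\psi_\pm^*(P+R)\psi_\pm+2\operatorname{Re}\psi_\pm^*B(\pm N-I)\psi_\pm\Big).
$$

By (18), $\psi_\pm^*(P+R)\psi_\pm=2(\tau-\lambda(\pm y)+\eta_\pm^2)$, and this is at most $2\tau$. The second summand is at least $-4\tau\eta_\pm$. Hence $\mathcal J\ge2\Sigma/(1+c)$, where
$$\Sigma=\sum_\pm\big(\tau-\lambda(\pm y)+\eta_\pm^2-2\tau\eta_\pm\big)\le2\tau .$$
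Now $\Sigma/(1+c)\ge\Sigma-2\tau c\ge\Sigma-\tau(\eta_++\eta_-)$. Since $\eta^2-3\tau\eta\ge-\frac94\tau^2$, we obtain
$$
\mathcal J\ge2\sum_\pm\Big(\tau-\tfrac94\tau^2-\lambda(\pm y)\Big).
$$

**Step 4 (Conclusion).** Integrating and using (20) gives
$$\int_{S^2}\lambda\,d\nu\ge\tau-\frac{m+18}8\,\tau^2.$$
The choice $\tau=4/(m+18)$ proves (11). ∎

## References

- R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 2002.
- K. Alishahi and M. Zamani. The spherical ensemble and uniform distribution of points on the sphere. *Electron. J. Probab.*, 2015.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 1959.
- R. Bardenet, S. Ghosh, H. Simon-Onfroy and H.-S. Tran. Small coresets via negative dependence: DPPs, linear statistics, and concentration. arXiv:2411.00611, 2024.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
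- C. Beltrán, J. Marzo and J. Ortega-Cerdà. Energy and discrepancy of rotationally invariant determinantal point processes in high dimensional spheres. *J. Complexity*, 2016.
- R. J. Berman. The spherical ensemble and quasi-Monte-Carlo designs. Preprint, 2019.
- J. Breuer and M. Duits. The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Adv. Math.*, 2014.
- A. Cerjan, T. A. Loring and F. Vides. Quadratic pseudospectrum for identifying localized states. *J. Math. Phys.*, 2023.
- D. Chakraborty, S. Mukherjee, G. V. Revankar and H.-S. Tran. Beyond worst-case coreset bounds for $k$-clustering via determinantal sampling. arXiv:2609.06394, 2026.
- V. L. Girko. Circular law. *Theory Probab. Appl.*, 1984.
- S. Haber. A modified Monte-Carlo quadrature. *Math. Comp.*, 1966.
- J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys*, 2006.
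- M. Krishnapur. From random matrices to random analytic functions. *Ann. Probab.*, 2009.
- A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
- M. Langberg and L. J. Schulman. Universal $\epsilon$-approximators for integrals. *SODA*, 2010.
- V. Loonis and X. Mary. Determinantal sampling designs. *J. Statist. Plann. Inference*, 2019.
- C. E. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.
- H.-S. Tran, P. Gupta, R. Bardenet and S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127, 2026.
- N. Tremblay, S. Barthelmé and P.-O. Amblard. Determinantal point processes for coresets. *J. Mach. Learn. Res.*, 20, 2019.
- M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.
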